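# A SHORT PROOF OF CONVERGENCE TO MUTUAL CONJUGACY FOR NAZARETH'S CYCLIC PATTERNS

Claude

*Autonomous unpublished manuscript*

## Abstract

Nazareth studied an algorithm for minimization without derivatives that repeatedly replaces two normalized search directions by their sum and difference. He proved that, for a positive definite quadratic and linearly independent initial directions, the directions converge to mutual conjugacy whenever the pairs follow a cyclic pattern from a recursively defined class P. We obtain this theorem in full from one elementary lemma that contains no estimates. The lemma concerns a limiting cycle, in which every pair is already conjugate when its turn comes.

We also give a short proof of the other principal theorem of his thesis, on conjugate direction algorithms with exact line searches that produce identical iterates for a quadratic. Finally, a separate argument extends the convergence theorem to every cyclic pattern that avoids a certain subsequence of four pairs.

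## Chapter 1

### 1.1 Introduction

Consider the quadratic

$$\psi(x)=a+b^Tx+\tfrac12x^TAx,$$

where $A$ is a positive definite symmetric matrix of order $n\ge2$. Write $\langle x,y\rangle=x^TAy$, and call $x$ and $y$ *conjugate* if $\langle x,y\rangle=0$. Exact line searches along $n$ non-zero mutually conjugate directions locate the minimum of $\psi$, so it is useful to be able to generate such directions from function values alone.

Nazareth's thesis [1] analyses a way of doing this that is based on two theorems of Powell [2], [3]. Its main convergence result, Theorem 8.1, states that the directions approach mutual conjugacy for every cyclic pattern in a class P. A journal version is [4], and the corresponding result for the Jacobi eigenvalue process is the subject of [5]. Our comparisons are with the text of the thesis.

**Nazareth's Proof** follows an inner product of a given size through a cycle, and shows that a definite fraction of it must appear on some current pair. This takes Lemmas 8.1 to 8.5 of [1]. Three of these are inductions, which between them carry four families of constants.

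**Proofs for the Jacobi Process** are the other closely related work. Forsythe and Henrici [6] treated the orderings by rows and by columns, and Henrici and Zimmermann [7] bounded the norm of a linear operator associated with a cycle. Hari [8] applied such operators to more general Jacobi-type processes. Hari and Begović Kovač [9] proved contraction estimates for serial orderings with permutations, their reverses, and orderings equivalent to these. This approach is also quantitative, and its results are stated for classes of orderings defined differently from P.

We pass to the limit first and examine the pattern afterwards. In the limit the normalizations disappear, and it matters only whether an inner product is zero. The limiting cycle can also be run backwards, which reduces the two cases in the definition of P to one.

Several ingredients are borrowed. The determinant argument is due to Powell and Nazareth, and the induction on the first partition of the pattern is Nazareth's. Taking limits along a monotone process is standard, see Zangwill [10]. Products of cosines are familiar from the analysis of serial Jacobi orderings, and reversed orderings are used in [9]. What we contribute is Lemma 2.1 with its direct proof, which replaces all five of Nazareth's lemmas, and its extension, Lemma 4.1. No result of the cited papers is assumed in our proofs.

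### 1.2 Overview

Chapter 2 states and proves the convergence theorem, and is complete in itself.

The first part of [1] has a main theorem of its own, Theorem 4.3. We prove it, together with its corollary, in Chapter 3.

Chapter 4 is needed for neither proof. It enlarges the class of patterns, and then treats the Jacobi process and the ultimate rate of convergence.

## Chapter 2. Convergence for the Class P

### 2.1 The Algorithm

To *rotate* the pair $(p,q)$ through the angle $\theta$ is to make the simultaneous replacements

$$d_p\leftarrow d_p\cos\theta+d_q\sin\theta,\qquad d_q\leftarrow-d_p\sin\theta+d_q\cos\theta. \tag{2.1a}$$

Interchanging $p$ and $q$ only changes the sign of $\theta$, so we regard pairs as unordered. A *cyclic pattern* on a set of indices is a list containing each pair of distinct indices once. One pass through the list is a *cycle*.

**Algorithm C.** Start with linearly independent directions $d_1,\dots,d_n$, normalized so that $\langle d_i,d_i\rangle=1$, and repeat a fixed cyclic pattern indefinitely. At iteration $k$:

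(i) Take the next pair $(p,q)$ of the pattern, called the *current pair*.

(ii) Rotate it through $\pi/4$ or $-\pi/4$. If $d_p$ and $d_q$ are already conjugate, the angle $0$ is also allowed. The choice is arbitrary at every iteration.

(iii) Normalize the two directions again.

The algorithm in [1, 5.4.1] also searches along these directions, and delays normalizing a direction until its next use. For a quadratic, neither feature affects the normalized directions.

Let $A^{(k)}$ be the matrix $(\langle d_i,d_j\rangle)$ at the start of iteration $k$. As in [1, 5.5], *convergence to mutual conjugacy* means that $A^{(k)}\to I$.

### 2.2 Definition of the Class P

On a single index, the empty list belongs to P. On a larger set $G$, the patterns in P are formed as follows.

**Step A.** Split $G$ into disjoint non-empty sets $G_1$ and $G_2$, and choose patterns $P_1$ and $P_2$ in P on these sets.

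**Step B.** Form a list $L$ in one of two ways.

(i) Take the members $h$ of $G_1$ one at a time, in any order, and pair $h$ with every member of $G_2$, in an order that may depend on $h$. We call these consecutive pairs the *run* of $h$.

(ii) Do the same with the roles of $G_1$ and $G_2$ exchanged.

**Step C.** The pattern is the concatenation $P_1\,L\,P_2$.

**Remark.** By induction, a pattern in P read backwards is again in P. Reversal exchanges the first and second groups, so it turns a list of type (i) into one of type (ii).

### 2.3 Proof of Convergence

**Theorem 2.1** (Nazareth [1, Theorem 8.1]). *Let $A$ be positive definite and symmetric, and let Algorithm C use a cyclic pattern in P. Then $A^{(k)}\to I$, for all linearly independent initial directions and all permitted choices of the angles.*

We shall see that the inner product of the current pair tends to zero. Any limit of late cycles therefore has the following form.

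**Definition.** An *idle cycle* is one pass of rotations (2.1a) through a cyclic pattern, without normalization, such that every angle has $\cos\theta\ne0$ and every current pair is conjugate both just before and just after its rotation.

In this definition and in the lemma below, $\langle\ ,\ \rangle$ may be any symmetric bilinear form. Call a set of indices *conjugate* if its vectors are mutually conjugate. Two facts about a step of an idle cycle follow at once from (2.1a) and its inverse.

**(a)** A set containing both members of the current pair is conjugate after the rotation if and only if it was conjugate before.

**(b)** If a fixed vector $v$ is conjugate to $d_j$, then rotating $(h,j)$ multiplies $\langle v,d_h\rangle$ by the non-zero number $\cos\theta$.

The idea of the lemma is to start from the conjugate set $G_1$ and enlarge it by one index during each run.

**Lemma 2.1.** *In an idle cycle whose pattern is in P, the vectors are mutually conjugate at every stage.*

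**Proof.** We use induction on the number of indices, one index being trivial. Let the pattern be $P_1LP_2$. An idle cycle run backwards is again idle, so by the Remark we may assume that $L$ is of type (ii). By the induction hypothesis for $P_1$ and $P_2$, the set $G_1$ is conjugate at the start of $L$, and $G_2$ is conjugate at the end of $L$.

Let $S$ consist of $G_1$ and those members of $G_2$ whose runs are finished. Suppose $S$ is conjugate when the run of $h$ begins, as it is for the first run. Fix $i\in S$, and let $v$ be the value of $d_i$ at that time. Then $\langle v,d_h\rangle=0$ at some moment of the run:

- if $i\in G_1$, just before $(h,i)$ is rotated, because the cycle is idle;
- if $i\in G_2$, at the end of the run, because $d_i=v$ and $d_h$ then have the values they will have at the end of $L$.

Each rotation $(h,j)$ of the run before that moment has $j\in G_1$ and $j\ne i$. The vector $d_j$ enters it unchanged since the run began, and so is conjugate to $v$. By (b), these rotations multiply $\langle v,d_h\rangle$ by non-zero numbers. Hence $\langle v,d_h\rangle$ was already zero when the run began.

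Thus $S\cup\{h\}$ is conjugate at the beginning of the run, and by (a) also at its end. After the last run the whole index set is conjugate, and by (a) it is so at every stage. □

**Proof of Theorem 2.1.** Let $\gamma_k=\langle d_p,d_q\rangle$ for the current pair at the start of iteration $k$. Rotation through $\pm\pi/4$ gives two conjugate vectors with squared lengths $1+\gamma_k$ and $1-\gamma_k$, in some order. These are positive, since rotation preserves linear independence. A rotation has determinant one, so after normalization

$$\det A^{(k+1)}=\frac{\det A^{(k)}}{1-\gamma_k^2}. \tag{2.3a}$$

All this remains true when the angle is $0$, for then $\gamma_k=0$. By Hadamard's inequality $\det A^{(k)}\le1$. The determinants therefore increase to a finite positive limit, and (2.3a) gives $\gamma_k\to0$. In particular the normalizing factors tend to $1$.

Suppose that $A^{(k)}\not\to I$. Then for some $\varepsilon>0$, infinitely many cycles contain an iteration with $\|A^{(k)}-I\|\ge\varepsilon$. A cycle is described by a fixed finite number of unit vectors and of angles from $\{0,\pm\pi/4\}$. By compactness, all these data converge along some subsequence of those cycles.

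By the first paragraph the limit is an idle cycle of unit vectors. At one of its stages the matrix of inner products differs from $I$ by at least $\varepsilon$. This contradicts Lemma 2.1. □

## Chapter 3. Algorithms That Give Identical Iterates

Nazareth derives the next theorem from the uniqueness of a tridiagonal reduction and of a Cholesky factorization. An earlier result of the same kind is due to Huang [11]. All that is needed is the familiar uniqueness argument for Gram–Schmidt orthogonalization, for which we claim no novelty.

**Theorem 3.1** (Nazareth [1, Theorem 4.3 and its Corollary]). *Fix $\psi$, a point $x_1$ and a positive definite symmetric matrix $Q$. Consider algorithms in which, for $i=1,\dots,n$, the point $x_{i+1}$ minimizes $\psi$ on the line through $x_i$ with direction $d_i$, and*

*(i) $d_1,\dots,d_n$ are non-zero and mutually conjugate;*

*(ii) $d_i$ lies in $V_i=\operatorname{span}(Qg_1,\dots,Qg_i)$, where $g_j=\nabla\psi(x_j)$.*

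*All such algorithms generate the same points $x_1,\dots,x_{n+1}$.*

**Proof.** Put $V_0=\{0\}$. The vectors $d_1,\dots,d_i$ are linearly independent and lie in $V_i$, whose dimension is at most $i$. So they form a basis of $V_i$, for each $i$. Hence $d_i$ spans the orthogonal complement of $V_{i-1}$ in $V_i$ with respect to $\langle\ ,\ \rangle$.

Two algorithms that agree on $x_1,\dots,x_i$ have the same $V_{i-1}$ and $V_i$. They therefore search the same line, on which $\psi$ has a unique minimum, and so they agree on $x_{i+1}$. □

## Chapter 4. Extensions

### 4.1 A Larger Class of Cyclic Patterns

Some restriction on the pattern is necessary, since [1, 7.1] gives an example of cycling. Nazareth chose P so as to exclude subsequences

$$(i,j),\ (\ell,m),\ (\ell,j),\ (i,m) \tag{4.1a}$$

on four distinct indices, and he noted that P does not contain every pattern that avoids them. Let T be the class of all cyclic patterns with no such subsequence, its terms not being required to be consecutive.

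At a given stage of a cycle, call a pair *done* if its turn has passed, and *pending* otherwise. A pattern belongs to T exactly when, at every stage and for all distinct $i,j,\ell,m$,

$$(i,j)\text{ and }(\ell,m)\text{ done}\ \Longrightarrow\ (\ell,j)\text{ or }(i,m)\text{ done}. \tag{4.1b}$$

This says that the done pairs always form a threshold graph in the sense of Chvátal and Hammer [12], but we use only (4.1b).

**Remark.** The class T contains P. Indeed, a failure of (4.1b) during $P_1$ or $P_2$ would have all four indices in the corresponding group, and is excluded by induction. During $L$, every done pair meets $G_1$ and every pending pair meets $G_2$, so all four pairs of a failure would lie in $L$. Of the four indices, take the one whose run comes first. Its two pairs precede the other two. Yet one of its pairs is pending and one of the others is done, which is impossible.

**Theorem 4.1.** *Theorem 2.1 holds with T in place of P.*

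The proof of Theorem 2.1 uses the pattern only through Lemma 2.1, so the next lemma suffices. We prove it by showing that a failure of conjugacy would always survive on some pending pair.

**Lemma 4.1.** *For any symmetric bilinear form, the vectors of an idle cycle whose pattern is in T are mutually conjugate at every stage.*

**Proof.** Call a pair *bad* if it is not conjugate, and let $\Gamma(i)$ be the set of $j$ for which $(i,j)$ is done. A *witness* is a bad pending pair $(u,v)$ such that $X=\Gamma(u)\cap\Gamma(v)$ meets every bad done pair. At the start of the cycle any bad pair is a witness, and at the end there can be no witness. In view of (a), it is enough to show that if a witness exists before a rotation, then one exists after it.

Let $(u,v)$ be a witness and $(p,q)$ the current pair. The sets $\Gamma(i)$ and $X$ will refer to the stage before the rotation. By (4.1b), one of $\Gamma(p)$ and $\Gamma(q)$ contains the other, say $\Gamma(q)\subseteq\Gamma(p)$. Divide the indices other than $p$ and $q$ into $K=\Gamma(q)$, $M=\Gamma(p)\setminus K$, and the remainder $R$. We note three facts.

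**(c)** If $j\in K$ and $m\in\Gamma(p)$ are distinct, then $(j,m)$ is done. This follows from (4.1b), since $(j,q)$ and $(p,m)$ are done and $(p,q)$ is pending.

**(d)** If $r\in R\cup\{q\}$, then $\Gamma(r)\subseteq K$. For $r\in R$ and $s\in\Gamma(r)$, apply (4.1b) just after the rotation, when $(q,p)$ and $(r,s)$ are done and $(r,p)$ is pending.

**(e)** After the rotation, $X\cup K\cup\{p\}$ meets every bad done pair. Only pairs involving $p$ or $q$ have changed, and those that are done meet $K\cup\{p\}$.

**1.** Suppose $p\in X$. Since $(u,v)$ is pending, (c) gives $u,v\in M$ and then $K\subseteq X$. The vectors $d_u$ and $d_v$ do not change, so $(u,v)$ remains a witness by (e).

**2.** Suppose $p\notin X$. Then the pending pair $(u,v)$ has a member in $R\cup\{q\}$, and $X\subseteq K$ by (d). The done pairs $(p,m)$ with $m\in M$ therefore miss $X$, and so are conjugate.

**2.1** Suppose $(q,m)$ is bad for some $m\in M$. By (b) it stays bad, and it stays pending. After the rotation both $q$ and $m$ have been paired with all of $K\cup\{p\}$, by (c). Hence $(q,m)$ is then a witness, by (e).

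**2.2** Otherwise, every $m\in\Gamma(p)\setminus X$ is conjugate to both $p$ and $q$. (For $m\in K$ the reason is that both pairs are done and miss $X$.) The rotation preserves this, so $X$ still meets every bad done pair.

If $(u,v)$ involves neither $p$ nor $q$, it remains a witness. If it involves one of them, it must be $(r,p)$ or $(r,q)$ with $r\in R$. The span of $d_p$ and $d_q$ is unchanged, so one of these two pending pairs is bad after the rotation. That pair is a witness, because $X\subseteq\Gamma(r)\cap\Gamma(p)\cap\Gamma(q)$. □

### 4.2 The Jacobi Process

**Corollary 1.** *Apply the cyclic Jacobi process to a real symmetric matrix $B$, with a pattern in T and angles satisfying $|\theta|\le\theta_0<\pi/2$. Then the off-diagonal elements tend to zero.*

**Proof.** Each step lowers the sum of squares of the off-diagonal elements by twice the square of the annihilated element. The annihilated elements therefore tend to zero. Take the $d_i$ to be the columns of the accumulated orthogonal matrix, which lie in a compact set. Every subsequential limit of the cycles is then idle for the form $x^TBy$, and we conclude from Lemma 4.1 as in the proof of Theorem 2.1. □

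### 4.3 Ultimate Rate of Convergence

Unlike Nazareth's estimates, our argument supplies no explicit constants. It does show that convergence is ultimately at least linear. The linear maps used below are the Jacobi annihilators of [7] and [8], and $\|\cdot\|$ is the Frobenius norm.

**Corollary 2.** *There is $\rho<1$, depending only on $n$, such that under the assumptions of Theorem 4.1 every sufficiently late cycle reduces $\|A^{(k)}-I\|$ to at most $\rho$ times its value at the start of that cycle.*

**Proof.** Put $E=A^{(k)}-I$, and let $E^\circ$ be $E$ with its $(p,q)$ and $(q,p)$ elements replaced by zero. One iteration takes $E$ to $N\Omega^TE^\circ\Omega N$, where $\Omega$ is the rotation matrix and $N=I+O(\|E\|)$ is the diagonal normalizing matrix. A cycle therefore takes $E$ to $\Lambda(E)+O(\|E\|^2)$. Here $\Lambda$ is the composition of the linear maps $E\mapsto\Omega^TE^\circ\Omega$, acting on symmetric matrices with zero diagonal.

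None of these maps increases the norm. If $\|\Lambda(E)\|=\|E\|$, then every element replaced by zero was zero already. In that case the rotations, applied to the columns of $I$, form an idle cycle for $x^TEy$, and Lemma 4.1 gives $E=0$. Since the space is finite dimensional, $\Lambda$ has operator norm less than $1$.

For given $n$ there are finitely many maps $\Lambda$, and we choose $\rho<1$ larger than all their norms. The result follows because $E\to0$. □
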